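# Lossless Containers and the Complexity of Exact Varying Tubes in Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying tubes for linear systems with multiplicative disturbance obey a set recursion that is regarded as intractable, and concentric containers were introduced to overestimate it. This paper determines when the overestimation can be avoided. If the model error enters through a fixed rational polytope of matrices containing zero, the answer depends on one integer, called the active rank. If it is at most one, containers with finitely many free sizes lose nothing, and the exact problem is a quadratic program of polynomial size. Otherwise, no finite set of continuous parameters is lossless, and feasibility of the exact problem, over plants of arbitrary order, is PP-hard. It is PSPACE-complete if, in addition, the uncertain columns form two independent, symmetric, nonzero groups, as for two independent scalar uncertainties. When the polytope and the terminal set are part of the input, two states suffice for PSPACE-completeness. In contrast, the robust problem that the tubes overestimate belongs to coNP. The hardness results concern exact feasibility, with data written in binary and the horizon in unary.

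## I. Introduction

Robust model predictive control (RMPC) enforces constraints on an uncertain system by enclosing its future states in a tube. Under additive disturbance (AD) alone, the cross sections of the tube are Minkowski sums that can be evaluated offline [2]. A multiplicative disturbance (MD) is the product of a model error with the state and input, so under MD the cross sections depend on the online decisions.

One class of methods prescribes the form of the tube. Examples are polytopes with free offsets [3], homothetic tubes [4] and configuration-constrained polytopes [5]; see also the survey [7]. Another class replaces MD by an additive disturbance whose size is optimized online [6]. The method of Han, Zhang, Shi and Zhao [1] belongs to the second class. It starts from a varying-tube (VT) problem in which each MD set is the exact product of the uncertainty polytope with the current tube. Each tube section is then enclosed in a *container* with a fixed shape and one free size.

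The motivation given in [1] is that the exact VT problem is intractable and that its MD sets resist finite parameterization [1, Section III-B and Remark 1]. Neither assertion is proved there. This leaves a question: **for which uncertainty polytopes can containers be made lossless, and how hard is the exact problem when they cannot?**

Related hardness results concern other problems. NP-hardness is known for operations on polytopes of growing dimension [8], for stability problems with matrix polytopes [9], and for intersection tests with polynomial zonotopes [10]. Closest in form is value iteration for partially observed Markov decision processes, which also alternates Minkowski sums with convex hulls. That problem is PSPACE-complete [11], by a reduction in which the dimension of the sets grows with the instance. These results do not classify a fixed uncertainty polytope, nor do they give PSPACE-hardness in the plane.

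This paper answers the question through the *active rank*, which is the largest rank of a vertex that is the unique worst case for some signal and direction. The contributions are as follows.

- Lossless containers with finitely many continuous parameters exist if and only if the active rank is at most one. The exact VT problem is then a quadratic program of polynomial size.
- For every other fixed rational polytope containing zero, exact feasibility over plants of arbitrary order is PP-hard, hence both NP-hard and coNP-hard. It is PSPACE-complete if the columns also form two independent, symmetric, nonzero groups.
- With the uncertainty polytope and the terminal set as inputs, exact feasibility is PSPACE-complete for plants with two states.

The positive part is elementary and uses the familiar devices of free offsets [3] and channelwise peak bounds [16]. The main work lies in the reductions, which embed subset-sum games [12], [13] in the boundary of a tube.

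Section II formulates the problem. Section III treats lossless containers, and Section IV gives the complexity results. Sections V and VI contain examples and a discussion, and Section VII concludes. The two embeddings are in the Appendix.

**Notation:** A prime denotes transposition, $\oplus$ the Minkowski sum, and $\mathbb{CH}$ the convex hull. The support function of a compact set is $h_{\mathbb X}(\xi)=\max_{x\in\mathbb X}\xi'x$. The symbol $\|\cdot\|$ denotes the $\infty$-norm and its induced matrix norm, and $\|\mathbb X\|=\max_{x\in\mathbb X}\|x\|$. Hardness refers to polynomial-time many-one reductions. Recall that $\mathrm{NP}\cup\mathrm{coNP}\subseteq\mathrm{PP}\subseteq\mathrm{PSPACE}$, and that PP and PSPACE are closed under complement.

## II. Problem Formulation and Preliminaries

Consider the system

$$x^+=A_nx+B_nu+w+\Delta P\begin{bmatrix}x\\u\end{bmatrix},\qquad w\in\mathbb W,\quad \Delta P\in\mathbb P_\Delta, \tag{1}$$

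with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $u=Kx+v$. Put $A=A_n+B_nK$ and $\Pi=[I\ \ K']'$. An initial state $\bar x_0$ and a sequence $\mathbf v=(v_0,\dots,v_{N-1})$ determine the nominal trajectory

$$\bar x_{k+1}=A\bar x_k+B_nv_k,\qquad \bar z_k=\Pi\bar x_k+\begin{bmatrix}0\\v_k\end{bmatrix}.$$

The exact varying tube of [1, Section III-A] is given by $\mathbb E_0=\{0\}$ and

$$\mathbb E_{k+1}=A\mathbb E_k\oplus\mathbb W\oplus\mathbb{CH}\big(\mathbb P_\Delta(\bar z_k\oplus\Pi\mathbb E_k)\big). \tag{2}$$

The *exact VT problem* minimizes a positive definite quadratic function of $\mathbf v$ subject to

$$\bar z_k\oplus\Pi\mathbb E_k\subseteq\mathbb Z\quad(0\le k<N),\qquad \bar x_N\oplus\mathbb E_N\subseteq\mathbb S. \tag{3}$$

Here $\mathbb Z$ and $\mathbb S$ are polyhedra, so the convex hull in (2) does not affect feasibility.

Let VT denote the problem of deciding whether some $\mathbf v$ satisfies (3). All data are rational, and $N$ is written in unary. The sets $\mathbb Z,\mathbb S$ are given by inequalities, and $\mathbb W,\mathbb P_\Delta$ as convex hulls of listed points. The following standard assumptions, adapted from [1], serve to describe the hard instances. The upper bounds do not need them.

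(**A1**) The origin is an interior point of $\mathbb Z$ and of $\mathbb S$.

(**A2**) The origin is an interior point of $\mathbb W$.

(**A3**) The origin is an interior point of $\mathbb P_\Delta$.

(**A4**) $A+\Delta P\,\Pi$ is Schur for every $\Delta P\in\mathbb P_\Delta$.

A *block* is a rational polytope $\mathbb D\subset\mathbb R^{p\times q}$ with $0\in\mathbb D$. For a fixed block, VT$(\mathbb D)$ is the restriction of VT to

$$\mathbb P_\Delta=F\,\mathbb D\,C,$$

where $F$, $C$ and all other data belong to the input.

**Definition 1:** A pair $(\xi,y)\in\mathbb R^p\times\mathbb R^q$ *activates* a vertex $D$ if $D$ is the unique maximizer of $\xi'\Delta y$ over $\Delta\in\mathbb D$. Such a vertex is *active*. The *active rank* $r(\mathbb D)$ is the largest rank of an active vertex.

**Definition 2:** A block is *split* if, after reordering its columns,
$$\mathbb D=\{[\Delta_a\ \ \Delta_b]:\Delta_a\in\mathbb D_a,\ \Delta_b\in\mathbb D_b\}$$
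with $\mathbb D_a=-\mathbb D_a\ne\{0\}$ and $\mathbb D_b=-\mathbb D_b\neq\{0\}$.

For example, independent, symmetric, nonzero error sets for $A_n$ and $B_n$ form a split block.

**Lemma 1:** For every nonempty compact $\mathbb Y$, the set $\mathbb{CH}(\mathbb D\mathbb Y)$ is the convex hull of the sets $D\mathbb Y$ with $D$ active.

*Proof:* Distinct vertices define distinct bilinear forms, so the pairs that activate some vertex are dense. By continuity, $\max_{\Delta\in\mathbb D}\xi'\Delta y$ is attained at an active vertex for every $(\xi,y)$. The two sets therefore have the same support function. ∎

The next lemma provides local coordinates in which an active vertex of rank at least two transmits an arbitrary small convex function.

**Lemma 2:** Let $r(\mathbb D)\ge2$. Put $\mathcal B=\{1,2\}$ if $\mathbb D$ is split and $\mathcal B=\{1\}$ otherwise. There are vertices $D_\nu$ and rational vectors $y_\nu,\zeta_\nu$ for $\nu\in\mathcal B$, a rational line $\xi(t)=\xi_0+t\xi_1$, a number $\delta>0$ and an integer $\Gamma\ge2$ with the following properties. For $|t|\le1$ and $c_\nu(t)=D_\nu'\xi(t)$:

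(i) $(\xi(t),y)$ activates $D_\nu$ whenever $\|y-y_\nu\|\le\delta$;

(ii) $y_\nu'c_\nu(t)=1$ and $\zeta_\nu'c_\nu(t)=t$;

(iii) if $\mu\ne\nu$, then $0<y_\nu'c_\mu(t)<1$ and $2\le|\zeta_\nu'c_\mu(t)|/(y_\nu'c_\mu(t))\le\Gamma$.

*Proof:* Activation is an open condition, so a rational pair $(\xi_0,y_1)$ activates a vertex $D_1$ of rank at least two. Since $0\in\mathbb D$, we have $\xi_0'D_1y_1>0$.

If $\mathbb D$ is split, write $D_1=[D_a\ \ D_b]$ and $y_1=(y_a,y_b)$. Symmetry and uniqueness of the maximizer imply that $\xi_0'D_ay_a$ and $\xi_0'D_by_b$ are both positive. Scale $y_b$ down until the second number is smaller than the first. This preserves activation. Set $D_2=[D_a\ \ {-D_b}]$ and $y_2=(y_a,-y_b)$. Then $(\xi_0,y_2)$ activates $D_2$, and $D_2y_2=D_1y_1$. The vectors $c_1(0)$ and $c_2(0)$ are linearly independent.

In both cases, scale $\xi_0$ so that $\xi_0'D_1y_1=1$. In the split case this gives
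$$y_\nu'c_\mu(0)=\xi_0'D_ay_a-\xi_0'D_by_b\in(0,1)\qquad(\mu\ne\nu).$$

As $D_1$ has rank at least two, there is a rational $\xi_1\perp D_1y_1$ with $D_1'\xi_1\ne0$. Then $y_\nu'c_\nu(t)=1$. Each $D_\nu'\xi_1$ is nonzero and orthogonal to $y_\nu$, so it is not a multiple of $c_\nu(0)$. Hence there is a rational $\zeta_\nu\perp c_\nu(0)$ with $\zeta_\nu'D_\nu'\xi_1=1$ and with $\zeta_\nu'c_\mu(0)\neq0$ for $\mu\ne\nu$. This proves (ii).

Finally, replace $(\xi_1,\zeta_\nu)$ by $(\epsilon\xi_1,\zeta_\nu/\epsilon)$. This preserves (ii), and it gives (i) and (iii) for small rational $\epsilon>0$. ∎

## III. Lossless Containers

Suppose that $r(\mathbb D)\le1$, and write the active vertices as $d_if_i'$ for $i=1,\dots,n_a$. For a vector of sizes $\lambda=(\underline\lambda_i,\overline\lambda_i)_{i=1}^{n_a}$, define a container and an MD set by

$$\mathbb Y(\lambda)=\{y:\underline\lambda_i\le f_i'y\le\overline\lambda_i\ \text{for all }i\},\qquad \mathbb M(\lambda)=\mathbb{CH}\{\underline\lambda_id_i,\ \overline\lambda_id_i\}_{i=1}^{n_a}.$$

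The *container problem* has the decision variables $\mathbf v,\lambda_0,\dots,\lambda_{N-1}$. It imposes (3) with $\overline{\mathbb E}_k$ in place of $\mathbb E_k$, where $\overline{\mathbb E}_0=\{0\}$, together with

$$\overline{\mathbb E}_{k+1}=A\overline{\mathbb E}_k\oplus\mathbb W\oplus F\mathbb M(\lambda_k),\qquad C(\bar z_k\oplus\Pi\overline{\mathbb E}_k)\subseteq\mathbb Y(\lambda_k). \tag{4}$$

**Theorem 1:** Let $\mathbb D$ be a block, and let $n_c$ be the total number of inequalities defining $\mathbb Z$ and $\mathbb S$.

(i) If $r(\mathbb D)\le1$, the container problem and the exact VT problem have the same feasible sequences $\mathbf v$. The former can be written as a quadratic program with $O(N^2n_a(n_a+n_c))$ inequalities. In particular, VT$(\mathbb D)$ is decidable in polynomial time.

(ii) If $r(\mathbb D)\ge2$, there is no Hausdorff-continuous map $\mathbb Y\mapsto\lambda(\mathbb Y)$ from polytopes to a finite-dimensional space such that $\lambda(\mathbb Y)$ determines $\mathbb{CH}(\mathbb D\mathbb Y)$.

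*Proof:* (i) By Lemma 1, $\mathbb Y\subseteq\mathbb Y(\lambda)$ implies $\mathbb{CH}(\mathbb D\mathbb Y)\subseteq\mathbb M(\lambda)$. Equality holds if $\underline\lambda_i$ and $\overline\lambda_i$ are the extreme values of $f_i'y$ on $\mathbb Y$. By induction, (4) implies $\mathbb E_k\subseteq\overline{\mathbb E}_k$, and choosing the extreme values at every step gives equality. The feasible sequences thus coincide.

For every row vector $a'$,

$$h_{\overline{\mathbb E}_k}(a)=\sum_{j<k}\big[h_{\mathbb W}(\eta_j)+h_{\mathbb M(\lambda_j)}(F'\eta_j)\big],\qquad \eta_j=(A^{k-1-j})'a.$$

The first term in each bracket is a constant. The second is the maximum of $2n_a$ linear functions of $\lambda_j$, and it can be replaced by an epigraph variable. There are $O(N(n_a+n_c))$ constraints, each with at most $N$ such terms. Feasibility is therefore a linear program of the stated size.

(ii) Suppose that $\lambda$ takes values in $\mathbb R^k$. Choose distinct $t_0,\dots,t_k\in[-1,1]$ and a small $\epsilon>0$. For $\eta\in\mathbb R^{k+1}$ near zero, let $\mathbb Y_\eta$ be the convex hull of the points

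$$(1+\eta_j-\epsilon t_j^2)y_1+2\epsilon t_j\zeta_1,\qquad j=0,\dots,k.$$

Lemma 2 gives
$$h_{\mathbb D\mathbb Y_\eta}(\xi(t))=1+\epsilon t^2+\max_j\big[\eta_j-\epsilon(t-t_j)^2\big].$$
For small $\eta$, the value at $t_j$ is $1+\epsilon t_j^2+\eta_j$. Hence $\eta\mapsto\lambda(\mathbb Y_\eta)$ is a continuous injection of an open subset of $\mathbb R^{k+1}$ into $\mathbb R^k$. This contradicts invariance of domain. ∎

## IV. Complexity of Exact Varying Tubes

Theorem 1(ii) excludes one way of solving the exact problem. This section addresses all algorithms.

### A. Upper Bound

**Property 1:** VT belongs to PSPACE.

*Proof:* Write $h_k=h_{\mathbb E_k}$. Then $h_0=0$ and

$$h_{k+1}(\xi)=h_k(A'\xi)+\max_w\xi'w+\max_P\big[\xi'P\bar z_k+h_k(\Pi'P'\xi)\big], \tag{5}$$

where $w$ and $P$ range over the listed points. Unroll (5) and fix a choice in every maximum. The result is an affine function of $\mathbf v$. Its coefficients have at most exponential magnitude. They also have a common denominator of polynomial length, namely an $O(N)$-th power of the product of all denominators in the data.

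Thus (3) is a finite system of linear inequalities, each of polynomial length. If it is feasible, it has a rational solution of polynomial length [15, Chapter 10]. All such candidates can be enumerated in polynomial space, and each can be tested by depth-first evaluation of (5). ∎

### B. Circuits of Convex Functions

A *circuit* consists of functions $\phi_1,\dots,\phi_M$ of a real variable, called gates and arranged in layers $0,\dots,\ell$. The layer of gate $i$ is $l(i)$, and the output is $\phi_M$. Layer $0$ consists of $\phi_1=0$ and $\phi_2(s)=|s|$. Every other gate has two inputs $j_1,j_2$ in the preceding layer and is of one of two types.

- A *sum gate* is $\phi_i(s)=\phi_{j_1}(s+\beta_1)+\phi_{j_2}(s+\beta_2)$, with integer shifts written in binary.
- A *max gate* is $\phi_i=\max\{\phi_{j_1},\phi_{j_2}\}$. It is allowed only if its inputs agree for all large $|s|$.

Layering costs only a polynomial factor, since a gate is copied to the next layer by adding zero. Let $R$ be one plus the sum of the absolute values of all shifts. Induction over the layers gives two facts.

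(**C1**) Each $\phi_i$ maps integers to integers, and $0\le\phi_i(s)\le2^\ell(|s|+R)$.

(**C2**) Each $\phi_i$ is affine on $s\ge R$ and on $s\le-R$, with coefficients computable in polynomial time. The inputs of a max gate agree on these half-lines.

**Lemma 3:** Given a circuit and an integer $b\ge0$, deciding whether $\phi_M(0)\le b$ is PSPACE-hard. For circuits without max gates it is PP-hard.

*Proof:* Consider the equation $\sum_{k=1}^\kappa a_kx_k=T$ in $x_k\in\{0,1\}$, with integers $a_k\ge0$ and $T$ written in binary. Two known results are used.

- Deciding the truth of this equation under a given prefix of quantifiers is PSPACE-complete [12], [13].
- Deciding whether it has at least a given number of solutions is PP-hard. This follows from the threshold version of satisfiability by the usual solution-preserving reductions [14].

Number the variables from the innermost quantifier outwards. Let $\mathcal O_k$ be the maximum if $x_k$ is existential and the sum if it is universal. For the counting problem, use only sums. Let $d_k$ be the number of sums among $\mathcal O_1,\dots,\mathcal O_k$. Define

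$$\pi_0(s)=\max\{0,1-|s|\},\qquad \pi_k(s)=\mathcal O_k\{\pi_{k-1}(s),\pi_{k-1}(s+a_k)\}.$$

The quantified statement is true exactly when $\pi_\kappa(-T)\ge2^{d_\kappa}$. With sums only, $\pi_\kappa(-T)$ is the number of solutions.

The functions $\pi_k$ are not convex, so a known convex function is added to them. Let $H_{a,b}(s)=\sum_{j=a}^b|s-j|$, with an empty sum equal to zero. By repeated doubling, $2^dH_{a,b}$ is computed by a number of sum gates polynomial in $d$ and in the lengths of $a,b$. Put $S_k=a_1+\dots+a_k$ and

$$\Phi_k=2^{d_k+1}H_{-1-S_k,\,1}+2\pi_k.$$

Then $\Phi_0(s)=3|s+1|+3|s-1|$. Given $\Phi_{k-1}$, sum gates produce

$$\begin{aligned}\Phi^0(s)&=\Phi_{k-1}(s)+2^{d_{k-1}+1}H_{-1-S_k,\,-2-S_{k-1}}(s),\\ \Phi^1(s)&=\Phi_{k-1}(s+a_k)+2^{d_{k-1}+1}H_{2-a_k,\,1}(s).\end{aligned}$$

For $x\in\{0,1\}$, these satisfy
$$\Phi^x(s)=2^{d_{k-1}+1}H_{-1-S_k,\,1}(s)+2\pi_{k-1}(s+xa_k).$$
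They agree for large $|s|$, and $\Phi_k=\mathcal O_k\{\Phi^0,\Phi^1\}$.

Take $\phi_M(s)=\Phi_\kappa(s-T)$. Then $\phi_M(0)$ is $2\pi_\kappa(-T)$ plus a positive integer available in closed form. Closure under complement finishes the proof. ∎

### C. From Limit Tubes to Feasibility

Call $(A,\mathbb W,\mathbb P)$, with $\mathbb P\subset\mathbb R^{n\times n}$, a *contractive triple* if $0\in\mathbb W$, $\|A\|\le1/4$, and $\|P\|\le1/4$ for all $P\in\mathbb P$. The map

$$\mathbb E\mapsto A\mathbb E\oplus\mathbb W\oplus\mathbb{CH}(\mathbb P\mathbb E) \tag{6}$$

then contracts the Hausdorff distance by a factor $1/2$. Its unique fixed point $\mathbb E_\infty$ satisfies $\|\mathbb E_\infty\|\le2\|\mathbb W\|$. An *embedding* of a circuit is a rational contractive triple, together with a rational vector $c$ and rational numbers $b_0,b_1>0$, such that

$$h_{\mathbb E_\infty}(c)=b_0+b_1\phi_M(0). \tag{7}$$

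**Lemma 4:** From an embedding and an integer $b\ge0$, one can construct in polynomial time an instance of VT that is feasible exactly when $\phi_M(0)\le b$. It has $n$ states, one input and $\mathbb P_\Delta=[\mathbb P\ \ 0]$, and it satisfies (A1), (A2) and (A4).

*Proof:* Take $A_n=A$, $B_n=0$, $K=0$ and $\bar x_0=0$. Replace $\mathbb W$ by its convex hull with the cross-polytope of radius $\epsilon\le1$. The tube does not depend on $\mathbf v$. By contraction, $\mathbb E_N$ is within $2^{1-N}\|\mathbb W\|+2\epsilon$ of the original $\mathbb E_\infty$. Polynomial values of $N$ and $\log(1/\epsilon)$ therefore ensure that
$$|h_{\mathbb E_N}(c)-h_{\mathbb E_\infty}(c)|<b_1/4.$$

Let $\mathbb Z$ be the box of radius $2\|\mathbb W\|+2$, which contains every $\Pi\mathbb E_k$. Let $\mathbb S=\{x:c'x\le b^*\}$ with $b^*=b_0+b_1(b+1/2)$. The claim follows from (7), since $\phi_M(0)$ is an integer. ∎

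### D. Main Results

**Theorem 2:** Let $\mathbb D$ be a fixed block with $r(\mathbb D)\ge2$.

(i) VT$(\mathbb D)$ is PP-hard.

(ii) If $\mathbb D$ is split, VT$(\mathbb D)$ is PSPACE-complete.

Both statements hold for instances satisfying (A1), (A2) and (A4).

*Proof:* See Appendix A. ∎

By Theorems 1 and 2, if $\mathrm P\ne\mathrm{PP}$, then VT$(\mathbb D)$ is decidable in polynomial time exactly when $r(\mathbb D)\le1$.

**Theorem 3:** VT is PSPACE-complete for $n=2$ and $m=1$, even for instances satisfying (A1)–(A4).

*Proof:* See Appendix B. ∎

**Remark 1:** Theorem 2 remains true if the terminal set must be admissible and invariant, that is, $\Pi\mathbb S\subseteq\mathbb Z$ and $A\mathbb S\oplus\mathbb W\oplus\mathbb P_\Delta\Pi\mathbb S\subseteq\mathbb S$.

To see this, take the instance of Lemma 4, with its enlarged $\mathbb W$. The box $\mathbb X$ of radius $2\|\mathbb W\|$ is invariant. Put $\omega=h_{\mathbb X}(c)$, and append a state $\chi^+=u+w_\chi$ with $|w_\chi|\le1/8$ and $\chi_0=9/8-2^{-N}$. Use the constraints

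$$2\chi-u\le5/4,\qquad c'x+\omega\chi\le b^*+9\omega/8,$$

and the admissible invariant terminal set $\mathbb X\times[-1/8,1/8]$. The first constraint and the terminal constraint force $\bar\chi_k=1-2^{k-N}$ for $1\le k\le N$. Feasibility then means that $h_{\mathbb E_k}(c)\le b^*+\omega2^{k-N}$ for all $k<N$. The sets $\mathbb E_k$ increase with $k$, so these inequalities hold if $\phi_M(0)\le b$. Otherwise the one with $k=N/2$ fails, for a sufficiently large even $N$ of polynomial size.

## V. Examples

*Interval blocks.* Let $\mathbb D=\{\Delta:|\Delta_{ij}|\le\Omega_{ij}\}$. The active vertices arise from $\Omega$ by changing signs of rows and columns, so $r(\mathbb D)=\operatorname{rank}\Omega$. If this rank is at least two, the block is split. If $\Omega=ab'$ with $a,b\ge0$, then $\mathbb Dy$ is $b'|y|$ times the box with half-widths $a$. In that case the concentric containers $\{y:b'|y|\le\lambda\}$ are already lossless.

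*Norm balls.* Let $\mathbb D=\{\Delta\in\mathbb R^{p\times p}:\|\Delta\|\le1\}$. The identity is a vertex of full rank. However, an active vertex has a single nonzero column, located at the entry of $y$ of largest modulus. Hence $r(\mathbb D)=1$.

*The example of [1].* This block consists of the matrices $\sum_{i=1}^3\theta_i\Delta P_i$ with $|\theta_i|\le1$. The parameters $\theta_1,\theta_2$ affect only the state columns, and $\theta_3$ affects only the input column, so the block is split. The pair $\xi=(1,1)$, $y=(1,1,1)$ activates

$$\Delta P_1+\Delta P_2+\Delta P_3=\begin{bmatrix}0.057&0.095&0.040\\0.081&0.065&0.054\end{bmatrix},$$

which has rank two.

Table I summarizes these cases. Each entry refers to the class of all plants containing the block.

**Table I. Complexity of the exact VT problem**

| Block | Active rank | VT$(\mathbb D)$ |
|---|---|---|
| One scalar $\delta\in[-1,1]$ | 1 | Polynomial |
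| Ball of the induced $\infty$-norm | 1 | Polynomial |
| Intervals with $\operatorname{rank}\Omega=1$ | 1 | Polynomial |
| $\operatorname{diag}(\delta_1,\delta_2)$ with $\delta_i\in[-1,1]$ | 2 | PSPACE-complete |
| Intervals with $\operatorname{rank}\Omega\ge2$ | $\operatorname{rank}\Omega$ | PSPACE-complete |
| Block of the example in [1] | 2 | PSPACE-complete |

## VI. Discussion

Recursion (2) lets the nominal dynamics and the model error act on different points of the tube. It is therefore an outer approximation of the reachable sets of (1). The next property shows that, unless $\mathrm{coNP}=\mathrm{PSPACE}$, this approximation is harder to decide than the problem it approximates.

**Property 2:** The following problem belongs to coNP: decide whether some $\mathbf v$ makes (1), with $u=Kx+v$, satisfy the path and terminal constraints for all sequences $w_k\in\mathbb W$ and $\Delta P_k\in\mathbb P_\Delta$.

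*Proof:* The trajectory is affine in each pair $(w_k,\Delta P_k)$ separately, so sequences of listed points suffice. Each such sequence gives linear inequalities of polynomial length in $\mathbf v\in\mathbb R^{Nm}$. By Helly's theorem, infeasibility is certified by at most $Nm+1$ of them. ∎

A violation of the true constraints occurs along one trajectory. A violation of (3) may require a separate choice at each node of the binary tree generated by (5).

The hardness results have several limits.

- The reductions use exponentially small gaps. They do not exclude efficient approximation to a fixed accuracy.
- Theorem 2 lets the plant order grow, and Theorem 3 lets the number of vertices grow. Nothing is claimed when both are fixed.
- The terminal set in Theorem 3 is not required to be invariant.
- For blocks of active rank at least two that are not split, the exact complexity between PP and PSPACE is not determined here.

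## VII. Conclusion

For a fixed uncertainty block, the active rank decides whether the MD of a varying tube has a lossless description by finitely many continuous sizes. Unless $\mathrm P=\mathrm{PP}$, it also decides whether the exact VT problem can be solved in polynomial time over plants of arbitrary order. One scalar uncertainty gives a quadratic program, while two independent ones give a PSPACE-complete problem. The intractability asserted in [1] therefore holds for blocks of active rank at least two and fails for all others.

## VIII. Appendix

Both proofs use a small rational $\alpha>0$ and the scales

$$\sigma_l=\alpha^{\ell+2-l}/R,\qquad\text{so that}\quad \sigma_{l-1}=\alpha\sigma_l,\quad R\sigma_l\le\alpha^2. \tag{A.1}$$

### A. Proof of Theorem 2

Take the data of Lemma 2 and a circuit, which has no max gates if $\mathcal B=\{1\}$. By Property 1 and Lemmas 3 and 4, it suffices to construct in polynomial time an embedding with $\mathbb P=F\mathbb DC$. The construction stores each gate in its own short interval of directions. Constants in $O(\cdot)$ depend only on $\mathbb D$.

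*Step 1: Windows and edges.* Put $\mathcal I=[-1,1]$ and $\alpha=1/(2M(\Gamma+2))$. Give gate $i$ the address $t_i=i/(2M)$, the coordinate $s_i(t)=(t-t_i)/\sigma_{l(i)}$, and the window

$$\mathcal I_i=\{t:|s_i(t)|\le R\}\subseteq[t_i-\alpha^2,t_i+\alpha^2].$$

The windows are pairwise disjoint.

An *edge* $e=(i,\nu,j,\beta)$ feeds gate $j$, with shift $\beta$, into branch $\nu$ of gate $i$. A sum gate receives the two edges $(i,\nu,j_1,\beta_1)$ and $(i,\nu,j_2,\beta_2)$ for each $\nu\in\mathcal B$. A max gate receives $(i,1,j_1,0)$ and $(i,2,j_2,0)$. Number the edges $1,\dots,L$, counting repetitions.

Let $\phi_{i,\nu}(s)$ be the sum of $\phi_j(s+\beta)$ over the edges into branch $\nu$ of gate $i$. By (C2), for $i\ge3$,

$$\phi_i=\max_{\nu\in\mathcal B}\phi_{i,\nu},\qquad \phi_{i,\nu}(s)=\phi_i(s)\quad\text{for }|s|\ge R. \tag{A.2}$$

Let $\theta=4^{-L}\theta_0$, where $\theta_0\in(0,1)$ is a sufficiently small rational constant depending only on $\mathbb D$. For each edge define

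$$\tau_e=t_j-\alpha t_i+\sigma_{l(j)}\beta,\qquad g_e=\theta\big(y_\nu\xi(\tau_e)'+\alpha\zeta_\nu\xi_1'\big)\in\mathbb R^{q\times p}.$$

For $\mu\in\mathcal B$ and $t\in\mathcal I$, put $\omega=y_\nu'c_\mu(t)\in(0,1]$ and $\rho=\zeta_\nu'c_\mu(t)/\omega$. These numbers depend on $e$, $\mu$ and $t$, and

$$g_e'c_\mu(t)=\theta\omega\,\xi(\tau_e+\alpha\rho). \tag{A.3}$$

We have $\tau_e+\alpha\rho-t_j=\alpha(\rho-t_i)+\sigma_{l(j)}\beta$, whose modulus is at most $\alpha(\Gamma+1)$. Hence $\tau_e+\alpha\rho$ lies in $\mathcal I$ and in no window other than $\mathcal I_j$. There are two cases.

(a) If $\mu=\nu$, then $\omega=1$ and $\rho=t$. By (A.1), $s_j(\tau_e+\alpha t)=s_i(t)+\beta$.

(b) If $\mu\ne\nu$, then $|\rho|\ge2$. The modulus above is at least $3\alpha/2-\alpha^2>\alpha^2$, so $\tau_e+\alpha\rho$ lies in no window.

For a bounded function $f$ on $\mathcal I$, define

$$(\mathcal S_\mu f)(t)=\theta\sum_{e=1}^L\omega\,f(\tau_e+\alpha\rho).$$

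In the supremum norm, this linear operator has norm at most $L\theta\le\theta_0<1$.

*Step 2: The intended support function.* Put

$$\kappa_l=\frac{\theta^{\,l+1}}{M2^\ell(2/\sigma_0+R)},\qquad f^*(t)=1+\sum_{i=1}^M\kappa_{l(i)}\,\phi_i(s_i(t)).$$

By (C1), $1\le f^*\le1+\theta$ on $\mathcal I$. By (C2), the $i$th summand is affine on every interval that misses $\mathcal I_i$.

Consider the contribution of one edge to $\mathcal S_\mu f^*$. In case (a), it is $\kappa_{l(i)}\phi_j(s_i(t)+\beta)$ plus an affine function with values in $[0,2\theta]$. In case (b), $f^*$ is affine on the interval traced by $\tau_e+\alpha\rho$. Since $\omega$ and $\omega\rho$ are affine in $t$, the whole contribution is affine, again with values in $[0,2\theta]$. Therefore

$$(\mathcal S_\mu f^*)(t)=\psi_\mu(t)+\sum_{i\ge3}\kappa_{l(i)}\,\phi_{i,\mu}(s_i(t)), \tag{A.4}$$

where $\psi_\mu$ is affine and $0\le\psi_\mu\le2\theta_0$ on $\mathcal I$. Only the affine pieces in (C2) enter $\psi_\mu$, so it is computable in polynomial time.

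The additive disturbance will cancel $\psi_\mu$. For each $\mu$ and each sign, write
$$\pm\kappa_0s_2(t)-\psi_\mu(t)=\eta_0+\eta_1t,$$
and set $y_\mu^\pm=(1+\eta_0)y_\mu+\eta_1\zeta_\mu$. Then

$$c_\mu(t)'y_\mu^\pm=1\pm\kappa_0s_2(t)-\psi_\mu(t),\qquad \|y_\mu^\pm-y_\mu\|=O(\theta_0). \tag{A.5}$$

Let $\mathbb V$ be the convex hull of the origin and the points $y_\mu^\pm$.

*Step 3: The plant.* Use the state $x=(x^1,\dots,x^L,x^0)$, with $x^e\in\mathbb R^p$ for $e\ge1$ and $x^0\in\mathbb R^q$. Define

$$Ax=\tfrac14(0,x^1,\dots,x^{L-1},0),\qquad Fd=(d,0,\dots,0),$$

$$Cx=\theta x^0+\sum_{e=1}^L4^{e-1}g_ex^e,\qquad \mathbb W=\{0\}\times\theta^{-1}\mathbb V.$$

Since $\|C\|=O(\theta_0)$, the triple $(A,\mathbb W,F\mathbb DC)$ is contractive.

Let $\mathbb M=\mathbb{CH}(\mathbb DC\mathbb E_\infty)$. As $A$ is nilpotent, $\mathbb E_\infty=\bigoplus_{k\ge0}A^k(\mathbb W\oplus F\mathbb M)$. Hence the projection of $\mathbb E_\infty$ on $x^1$ is $\mathbb M$, and

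$$C\mathbb E_\infty=\mathbb V\oplus\mathbb G,\qquad \mathbb G=\bigoplus_{e=1}^Lg_e\mathbb M.$$

This gives $\|\mathbb M\|\le O(1)+O(\theta_0)\|\mathbb M\|$. Thus $\|\mathbb M\|=O(1)$ and $\|\mathbb G\|=O(\theta_0)$.

*Step 4: Identification of the limit.* Let $f(t)=h_{\mathbb M}(\xi(t))$ for $t\in\mathcal I$. This is the maximum over $y\in\mathbb V\oplus\mathbb G$ of the convex function $\max_{\Delta\in\mathbb D}\xi(t)'\Delta y$. It suffices to consider $y\in\mathbb G$ and $y\in y_\mu^\pm\oplus\mathbb G$.

On $\mathbb G$, the function is $O(\theta_0)$. On $y_\mu^\pm\oplus\mathbb G$, it equals $c_\mu(t)'y=1+O(\theta_0)$ by Lemma 2(i). For small $\theta_0$, equations (A.3) and (A.5) therefore give

$$f(t)=1+\kappa_0|s_2(t)|+\max_{\mu\in\mathcal B}\big[(\mathcal S_\mu f)(t)-\psi_\mu(t)\big]. \tag{A.6}$$

The right-hand side is a contraction in $f$, so (A.6) has only one bounded solution.

Each $t$ lies in at most one window. By (A.2), at most one term of the sum in (A.4) then depends on $\mu$, so the maximum over $\mu$ can be taken term by term. Hence $f^*$ solves (A.6), and $f=f^*$.

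Finally, take $c=(\xi(t_M),0,\dots,0)$. Then

$$h_{\mathbb E_\infty}(c)=f^*(t_M)=1+\sum_{i<M}\kappa_{l(i)}\phi_i(s_i(t_M))+\kappa_{l(M)}\phi_M(0).$$

The sum over $i<M$ is computable by (C2), so this is (7). All numbers in the construction have polynomial length. ∎

### B. Proof of Theorem 3

We embed an arbitrary circuit in a planar contractive triple. Constants in $O(\cdot)$ are now absolute.

*Step 1: The plant.* Let $J$ be the rotation by $\pi/2$. Give gate $i$ the rational unit vector

$$e_i=\frac{(1-\tau_i^2,\ 2\tau_i)}{1+\tau_i^2},\qquad \tau_i=\frac{i}{32M},$$

and put $\xi_i(t)=e_i+tJe_i$. These vectors lie in an arc of length at most $1/16$, so $|e_i'Je_k|\le1/16$. Let
$$\gamma=1-\max_{i\ne k}e_i'e_k\in(0,1/2).$$
Put $\alpha=\alpha_0\gamma$, where $\alpha_0\le1/8$ is a sufficiently small rational constant.

For an input $j$ of gate $i$ with shift $\beta$, where $\beta=0$ for max gates, define

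$$T_{i,j,\beta}=e_ie_j'+(\sigma_{l(j)}\beta\,e_i+\alpha Je_i)(Je_j)'.$$

Then

$$T_{i,j,\beta}'\,\xi_i(t)=\xi_j(\alpha t+\sigma_{l(j)}\beta). \tag{A.7}$$

Assign two lists of matrices to each gate.

| Gate $i$ | List $\mathcal L_i$ | List $\mathcal R_i$ |
|---|---|---|
| $i=1$ | $e_1e_1'$ | $e_1e_1'$ |
| $i=2$ | $(e_2\pm\alpha Je_2)e_1'$ | $e_2e_1'$ |
| Sum | $T_{i,j_1,\beta_1}$ | $T_{i,j_2,\beta_2}$ |
| Max | $T_{i,j_1,0},\ T_{i,j_2,0}$ | $e_ie_1'$ |

Each matrix of gate $i$ is within $2\alpha$, in spectral norm, of $e_ie_j'$ for some $j$.

Take $A=J/4$ and $\mathbb W=\mathbb{CH}\{\pm e_i,\pm Je_i\}_{i=1}^M$. Let $\mathbb P$ be the convex hull of

- the matrices $\pm T/32$, for $T$ in any list $\mathcal L_i$;
- the matrices $\pm JT/8$, for $T$ in any list $\mathcal R_i$;
- the matrices with a single nonzero entry $\pm\alpha$.

This triple is contractive, because $\sqrt2(1+2\alpha)/8<1/4$.

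*Step 2: The fixed-point equation.* Put $h=h_{\mathbb E_\infty}$, $\mathbb M=\mathbb{CH}(\mathbb P\mathbb E_\infty)$ and $G=h_{\mathbb W}+h_{\mathbb M}$. All these sets are symmetric, so (6) reads $h(\xi)=h(J\xi)/4+G(\xi)$. Applying this twice gives

$$h(\xi)=\tfrac{16}{15}\big[G(\xi)+\tfrac14G(J\xi)\big].$$

For $|t|\le\alpha$, we have $h_{\mathbb W}(\xi_i(t))=h_{\mathbb W}(J\xi_i(t))=1$. Hence

$$h(\xi_i(t))=\tfrac43+\tfrac1{30}(X_i+Y_i), \tag{A.8}$$

where $X_i=32h_{\mathbb M}(\xi_i(t))$ and $Y_i=8h_{\mathbb M}(J\xi_i(t))$.

Both $X_i$ and $Y_i$ are maxima over the listed points of $\mathbb P$. Call the terms coming from $\mathcal L_i$ in $X_i$, and from $\mathcal R_i$ in $Y_i$, the *own terms*. Let $\underline h$ and $\overline h$ be the least and the greatest of the numbers $h(e_j)$.

An own term equals $h(T'\xi_i(t))=h(e_j)+O(\alpha)$ for some $j$. Every other term is at most $(1-\gamma)\overline h+O(\alpha)$. Indeed, up to $O(\alpha)$, it is either zero or some $h(e_j)$ multiplied by one of

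$$|e_k'e_i|\ \ (k\ne i),\qquad 4|e_k'Je_i|,\qquad \tfrac14|e_k'Je_i|.$$

Thus $X_i$ and $Y_i$ lie between $\underline h-O(\alpha)$ and $\overline h+O(\alpha)$. Equation (A.8) at $t=0$ gives

$$\overline h\le\tfrac43+\tfrac1{15}\overline h+O(\alpha),\qquad \underline h\ge\tfrac43+\tfrac1{15}\underline h-O(\alpha).$$

Both numbers therefore equal $\Lambda+O(\alpha)$, where $\Lambda=10/7$. For small $\alpha_0$, the own terms exceed all others. Consequently, for $|t|\le\alpha$,

$$h(\xi_i(t))=\tfrac43+\tfrac1{30}\Big[\max_{T\in\mathcal L_i}h(T'\xi_i(t))+\max_{T\in\mathcal R_i}h(T'\xi_i(t))\Big]. \tag{A.9}$$

*Step 3: Induction over the layers.* Put $\kappa_l=\Lambda\alpha\sigma_0/30^{\,l+1}$. We claim that

$$h(\xi_i(t))=\Lambda+\kappa_{l(i)}\,\phi_i(t/\sigma_{l(i)}),\qquad |t|\le\alpha. \tag{A.10}$$

For $i=1$, (A.9) gives $h(\xi_1(t))=4/3+h(e_1)/15$, so $h(\xi_1(t))=\Lambda$. For $i=2$, it gives $h(\xi_2(t))=\Lambda+\Lambda\alpha|t|/30$, as claimed.

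For any other gate, the argument on the right of (A.7) has modulus at most $2\alpha^2\le\alpha$. The induction hypothesis and (A.1) yield

$$h(T_{i,j,\beta}'\xi_i(t))=\Lambda+\kappa_{l(i)-1}\,\phi_j(t/\sigma_{l(i)}+\beta).$$

The matrix $e_ie_1'$ contributes $\Lambda$. Substitution in (A.9) proves (A.10) for both gate types. In particular, (7) holds with $c=e_M$, $b_0=\Lambda$ and $b_1=\kappa_{l(M)}$. All data have polynomial length.

*Step 4: Assumption (A3).* Apply Lemma 4, and add to $\mathbb P_\Delta$ the matrices with a single nonzero entry $\pm\alpha$ in the input column. Now (A1)–(A4) all hold. For $\mathbf v=0$ the tube is unchanged. Any other $\mathbf v$ leaves the nominal state at zero and can only enlarge the sets $\mathbb E_k$. Feasibility is therefore unchanged, and Lemma 3 and Property 1 complete the proof. ∎
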